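# Uniform and Sharp Rates for the Monotone Hybrid Algorithm for Maximal Monotone Operators in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of the monotone hybrid algorithm with generalized projections, applied to one maximal monotone operator that has a zero. The resolvent parameters lie in a compact subset of $(0,\infty)$, and the control parameters stay away from $1$. We prove that, among smooth, strictly convex and reflexive spaces, the primal and dual residuals both tend to zero at an operator-independent rate exactly when the space is uniformly convex and uniformly smooth. In infinite-dimensional $L^p$ with $2\le p<\infty$, the optimal rates are $n^{-1/(2p(p-1))}$ for the primal residual and $n^{-1/(4(p-1))}$ for the dual residual. For $1<p<2$ we obtain a polynomial rate but do not determine the best exponent.

**Keywords:** Maximal monotone operator, Hybrid algorithm, Generalized projection, Asymptotic regularity, Uniform convexity.

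**MSC:** 47H05, 47J25, 46B20, 65J15.

## 1. Introduction

Let $E$ be a real smooth, strictly convex and reflexive Banach space with duality mapping $J$, and put
$$\varphi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2 .$$
Let $A\subset E\times E^*$ be maximal monotone. Its zeros are the fixed points of the resolvent $J_r=(J+rA)^{-1}J$. The vector $A_rx=(Jx-JJ_rx)/r$ belongs to $A(J_rx)$. Thus $x$ is an approximate zero when the *primal residual* $\|x-J_rx\|$ and the *dual residual* $\|A_rx\|$ are both small.

Hybrid methods project a fixed starting point onto outer approximations of the solution set. They go back to Haugazeau [5]. They were developed in Hilbert spaces by Solodov and Svaiter [16] and by Nakajo and Takahashi [9], and in Banach spaces in [6, 7, 8]. Qin and Su [12] and Takahashi, Takeuchi and Kubota [17] made the approximating sets decrease, which gives the monotone hybrid method.

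Aibinu [1] considered a monotone hybrid algorithm in uniformly convex and uniformly smooth spaces in which the resolvent is followed by a generalized nonexpansive mapping $T$. When $T$ is the identity and $K$ is a closed convex set containing $D(A)$, the scheme takes the form
$$
\begin{cases}
x_1=x\in K,\quad K_0=Q_0=K,\\
y_n=J_{r_n}x_n,\quad u_n=J^{-1}(\beta_nJx_n+(1-\beta_n)Jy_n),\\
K_n=\{y\in K_{n-1}\cap Q_{n-1}:\varphi(y,u_n)\le\varphi(y,x_n)\},\\
Q_n=\{y\in K_{n-1}\cap Q_{n-1}:\langle x_n-y,Jx-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{K_n\cap Q_n}x .
\end{cases}\tag{1.1}
$$
In place of the sunny retraction of [1] we use Alber's generalized projection $\Pi$, which exists for every nonempty closed convex set. Throughout, $A^{-1}(0)\ne\emptyset$ and
$$0\le\beta_n\le b<1,\qquad 0<r_-\le r_n\le r_+<\infty .\tag{1.2}$$

The theorems in these papers, and in recent work such as [18], assert strong convergence without a rate. The usual summability argument controls the *smallest* of the first $n$ residuals, but it gives no rate for the $n$th. Pang [11] obtained rates for Haugazeau's method in Euclidean space under a linear error bound. For the Mann and Halpern iterations of norm-nonexpansive mappings, residual bounds independent of the mapping are known [4, 15]. We know of no such bound for the last iterate of (1.1) outside Hilbert space.

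This paper decides in which spaces such a bound exists (Theorem 3.2). The answer is precisely the class of spaces assumed in [1]. It then finds the exact order of the bound in $L^p$ for $p\ge2$ (Theorems 3.5 and 3.6). No error bound or continuity of $A$ is assumed. An arbitrary generalized nonexpansive $T$ cannot be included (Remark 3.7).

The upper bounds come from comparing $x_n$ with the path $\lambda\mapsto J_\lambda x$, whose convergence is classical (see [13]). The lower bound uses the idea of Nemirovski and Yudin [10] of revealing one coordinate at a time.

## 2. Preliminaries

Write $B_3=\{y\in E:\|y\|\le3\}$. We use $\varphi(y,x)\ge(\|y\|-\|x\|)^2$ and the identity
$$\varphi(w,x)=\varphi(w,y)+\varphi(y,x)+2\langle w-y,Jy-Jx\rangle .\tag{2.1}$$

**Definition 2.1.** Put $R=\max\{\|x\|,\operatorname{dist}(0,A^{-1}(0))\}$. Algorithm (1.1) has a *uniform rate* if there is a sequence $\omega(n)\to0$, depending only on $E,b,r_\pm$, such that for all admissible data
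$$\|x_n-y_n\|+\|A_{r_n}x_n\|\le R\,\omega(n).$$

Since $J$ is homogeneous, scaling $x$, $K$ and the graph of $A$ scales all the iterates. We may therefore take $R=1$ when proving upper bounds.

**Lemma 2.2** ([2, 7]). *Let $C$ be nonempty, closed and convex. Then $\varphi(\cdot,x)$ has a unique minimizer $\Pi_Cx$ on $C$. A point $x'\in C$ equals $\Pi_Cx$ if and only if $\langle y-x',Jx'-Jx\rangle\ge0$ for all $y\in C$. Moreover,*
$$\varphi(y,\Pi_Cx)+\varphi(\Pi_Cx,x)\le\varphi(y,x)\qquad(y\in C).$$

**Lemma 2.3** (by [14] and (2.1)). *The resolvent $J_r:E\to D(A)$ is well defined and single-valued. For $z\in A^{-1}(0)$,*
$$\varphi(z,J_rx)+\varphi(J_rx,x)\le\varphi(z,x).$$

**Lemma 2.4** ([2, 7], applied to $E$ and $E^*$). *If $E$ is uniformly convex and uniformly smooth, there are continuous strictly increasing functions $g,g_*$, vanishing at $0$, such that*
$$g(\|y-y'\|)\le\varphi(y,y'),\qquad g_*(\|Jy-Jy'\|)\le\varphi(y,y')\qquad(y,y'\in B_3).$$
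*If the moduli of convexity of $E$ and $E^*$ have power types $p_1$ and $p_2$, one may take $g(t)=ct^{p_1}$ and $g_*(t)=ct^{p_2}$.*

**Lemma 2.5** ([3]). *$E$ is uniformly smooth if and only if $J$ is uniformly continuous on the unit sphere. It is uniformly convex if and only if $E^*$ is uniformly smooth.*

Put $C_n=K_{n-1}\cap Q_{n-1}$ and $\rho_n=\varphi(x_n,x)$. Lemma 2.2 gives $Q_n=C_n$. Hence $C_{n+1}$ is the intersection of $C_n$ with the half-space $\{y:\varphi(y,u_n)\le\varphi(y,x_n)\}$, which we call the $n$th *cut*. Convexity of $\|\cdot\|^2$ gives
$$\varphi(w,u_n)\le\beta_n\varphi(w,x_n)+(1-\beta_n)\varphi(w,y_n).\tag{2.2}$$
So every cut contains $A^{-1}(0)$, the algorithm is well defined, and
$$\varphi(x_{n+1},u_n)\le\varphi(x_{n+1},x_n)\le\rho_{n+1}-\rho_n .\tag{2.3}$$
Suppose $R=1$. Apply Lemmas 2.2 and 2.3 with a zero in the unit ball. They give $\rho_n\le4$ and $\varphi(J_\lambda x,x)\le4$, and they show that $x_n,y_n,u_n,J_\lambda x\in B_3$.

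## 3. Main Results

Suppose first that $E$ is uniformly convex and uniformly smooth and that $R=1$. Fix a decreasing homeomorphism $\eta$ of $(0,\infty)$ such that
$$8\|y-y'\|\le\eta(\lambda)+\frac{\lambda}{2r_+}\varphi(y,y')\qquad(y,y'\in B_3,\ \lambda>0).\tag{3.1}$$
To obtain one, take the supremum of $8\|y-y'\|-\lambda\varphi(y,y')/(2r_+)$ over $B_3\times B_3$. This is a finite, convex, nonincreasing function of $\lambda$, and it tends to $0$ by Lemma 2.4. Then add $1/\lambda$.

Put
$$w_\lambda=J_\lambda x,\qquad m(\lambda)=\varphi(w_\lambda,x),\qquad F=m-\eta,\qquad z=\Pi_{A^{-1}(0)}x .$$
If $x_n=z$, both residuals vanish, so we consider only $x_n\ne z$.

**Lemma 3.1.** *For $0<\lambda<\nu$,*
$$\varphi(w_\nu,w_\lambda)\le\frac{\nu-\lambda}{\nu}\,(m(\nu)-m(\lambda)).\tag{3.2}$$
*The function $F$ is continuous and strictly increasing, and there is a unique $\lambda_n$ with $F(\lambda_n)=\rho_n$. For $\lambda\ge\lambda_n$,*
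$$\varphi(w_\lambda,x_n)-\varphi(w_\lambda,y_n)\ge\tfrac12\varphi(y_n,x_n)+\frac{r_-}{\lambda}(F(\lambda)-\rho_n),\tag{3.3}$$
$$\varphi(w_\lambda,x_n)\le m(\lambda)-\rho_n .\tag{3.4}$$
*In particular,*
$$\varphi(w_{\lambda_n},x_n)\le\eta(\lambda_n),\qquad\varphi(y_n,x_n)\le2\eta(\lambda_n).\tag{3.5}$$

*Proof.* We have $(Jx-Jw_\lambda)/\lambda\in Aw_\lambda$. By (2.1),
$$2\langle y-w_\lambda,Jx-Jw_\lambda\rangle=\varphi(y,w_\lambda)+m(\lambda)-\varphi(y,x).\tag{3.6}$$
Monotonicity at $w_\lambda$ and $w_\nu$ therefore reads
$$\frac{\varphi(w_\nu,w_\lambda)}\lambda+\frac{\varphi(w_\lambda,w_\nu)}\nu\le\Big(\frac1\lambda-\frac1\nu\Big)(m(\nu)-m(\lambda)).$$
This proves (3.2). With Lemma 2.4, it also shows that $m$ is nondecreasing and continuous.

Lemma 2.3 gives $m\le\varphi(z,x)$. Since $A$ is maximal, every weak cluster point of $w_\lambda$ as $\lambda\to\infty$ is a zero. Weak lower semicontinuity then gives $m(\lambda)\to\varphi(z,x)$. So $F$ maps $(0,\infty)$ onto $(-\infty,\varphi(z,x))$, and this interval contains $\rho_n$ by Lemma 2.2.

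Let $w=w_\lambda$. By (2.1), monotonicity, (3.6) and $\|Jx-Jw\|\le4$,
$$
\begin{aligned}
\varphi(w,x_n)-\varphi(w,y_n)&=\varphi(y_n,x_n)+2r_n\langle y_n-w,A_{r_n}x_n\rangle\\
&\ge\varphi(y_n,x_n)+\frac{2r_n}\lambda\langle y_n-w,Jx-Jw\rangle\\
&\ge\varphi(y_n,x_n)+\frac{r_n}\lambda\big(m(\lambda)-\rho_n-8\|y_n-x_n\|\big).
\end{aligned}
$$
Now (3.1) gives (3.3).

For $k\le n$ we have $\lambda_k\le\lambda_n\le\lambda$. By (3.3) and (2.2), $w$ lies in each of the first $n$ cuts. Also $w\in D(A)\subset K$. Thus $w\in C_n$, and Lemma 2.2 gives (3.4). Taking $\lambda=\lambda_n$ gives (3.5). ∎

**Theorem 3.2.** *For a smooth, strictly convex and reflexive Banach space $E$, the following are equivalent.*

*(i) $E$ is uniformly convex and uniformly smooth.*

*(ii) Algorithm (1.1) has a uniform rate for every choice of $b,r_\pm$ in (1.2).*

*(iii) It has a uniform rate when $K=E$, $\beta_n\equiv0$ and $r_n\equiv1$.*

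*Proof.* It is clear that (ii) implies (iii).

**Step 1: (i) implies (ii).** Fix $\mu>0$, suppose $\lambda_n\le\mu$, and put $w=w_{2\mu}$. For $k\le n$ we have $F(2\mu)-\rho_k\ge\eta(\mu)-\eta(2\mu)$ and
$$\varphi(w,x_k)-\varphi(w,y_k)=\|Jx_k\|^2-\|Jy_k\|^2-2\langle w,Jx_k-Jy_k\rangle\le12\|Jx_k-Jy_k\|.$$
By (3.3), $\|Jx_k-Ju_k\|\ge2\zeta(\mu)$, where
$$\zeta(\mu)=\frac{(1-b)\,r_-\,(\eta(\mu)-\eta(2\mu))}{48\mu}>0 .$$
So $Jx_{k+1}$ is at distance at least $\zeta(\mu)$ from $Jx_k$ or from $Ju_k$. In either case (2.3) gives $\rho_{k+1}-\rho_k\ge g_*(\zeta(\mu))$. Summing over $k\le n$ yields $n\le4/g_*(\zeta(\mu))$. By (3.5),
$$\varphi(y_n,x_n)\le2\eta(\mu)\quad\text{whenever}\quad n>\frac4{g_*(\zeta(\mu))}.\tag{3.7}$$
Lemma 2.4 turns (3.7) into a uniform rate for both residuals.

**Step 2: (iii) implies (i).** Let $e_j,f_j$ be unit vectors with $\langle e_j,Jf_j\rangle\to1$ and $\langle f_j,Je_j\rangle\to1$. Fix $n$, put $\tau=1/(2n+1)$, and consider the pairs
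$$\big(2(k+1)\tau e_j,\,-4\tau Je_j\big)\ \ (1\le k<n),\qquad\big(f_j,\,(1-3\tau)Je_j-Jf_j\big),\qquad(2e_j,0).$$
The pairs that do not involve $f_j$ form a monotone set. As $j\to\infty$, their monotonicity products with the remaining pair tend to $\tau(1-2(k+1)\tau)\ge\tau^2$ and to $3\tau$, respectively. For large $j$ the whole set is therefore monotone, and it extends to a maximal monotone operator $A$.

Start the algorithm at $x=0$. By induction, the $k$th cut for $k<n$ is $\{y:\langle y,Je_j\rangle\ge2k\tau\}$, and $x_{k+1}=2k\tau e_j$. Hence $x_n=(1-3\tau)e_j$ and $y_n=f_j$. Since $R\le2$,
$$\limsup_{j}\big(\|e_j-f_j\|+\|Je_j-Jf_j\|\big)\le2\omega(n)+6\tau .$$
Letting $n\to\infty$ shows that this upper limit is $0$.

The assumption on $e_j,f_j$ holds whenever $\|e_j-f_j\|\to0$ or $\|Je_j-Jf_j\|\to0$. So $J$ and $J^{-1}$ are uniformly continuous on the unit spheres, and Lemma 2.5 gives (i). ∎

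**Corollary 3.3.** *If the moduli of convexity of $E$ and $E^*$ have power types $p_1$ and $p_2$, then under (1.2)*
$$\varphi(y_n,x_n)\le CR^2n^{-1/(p_1p_2)},\qquad C=C(E,b,r_\pm).$$
*In $L^p$ with $1<p<2$, this gives $\|x_n-y_n\|\le CR\,n^{-(p-1)/(4p)}$.*

*Proof.* By Young's inequality, (3.1) holds with $\eta(\lambda)=C\lambda^{-1/(p_1-1)}$. Then $\zeta(\mu)$ is a constant multiple of $\eta(\mu)^{p_1}$, and (3.7) applies. For $L^p$ take $p_1=2$ and $p_2=p/(p-1)$. ∎

The sharp rate needs finer properties of $\varphi$. We write $\lesssim$ for an inequality up to a constant depending only on $p,b,r_\pm$.

**Lemma 3.4.** *Let $E$ be a closed subspace of $L^p$, where $2\le p<\infty$. Then*

*(i) $\varphi(y,y')\lesssim\varphi(y',y)$;*

*(ii) $\big|\sqrt{\varphi(w,y)}-\sqrt{\varphi(w,y')}\big|\lesssim\sqrt{\varphi(y,y')}$;*

*(iii) $\varphi(x,y)\lesssim\varphi(x,u)$ whenever $Ju=\beta Jx+(1-\beta)Jy$ with $0\le\beta\le b$.*

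*Proof.* The Hessian of $\frac12\|\cdot\|^2$ at $y\ne0$ is
$$\mathcal H_y(h,h)=(p-1)N_y(h)-(p-2)\|y\|^{2-2p}\Big(\int|y|^{p-2}yh\Big)^2,$$
where $N_y(h)=\|y\|^{2-p}\int|y|^{p-2}h^2$. By Hölder's inequality,
$$N_y(h)\le\mathcal H_y(h,h)\le(p-1)N_y(h)\le(p-1)\|h\|^2.$$
In particular $J$ is Lipschitz, so we may integrate along any segment. We claim that, for some $C_0=C_0(p)$,
$$\mathcal H_y(h,h)\le C_0\,\varphi(y+h,y).\tag{3.8}$$
If $\|h\|\ge4\|y\|$, this follows from $\varphi(y+h,y)\ge\|h\|^2/4$. Otherwise $\|y+th\|\le5\|y\|$ on $[0,1]$, and
$$\varphi(y+h,y)=2\int_0^1(1-t)\mathcal H_{y+th}(h,h)\,dt\gtrsim N_y(h).$$
Here we used the scalar inequality $\int_0^1(1-t)|s+ts'|^{p-2}dt\gtrsim|s|^{p-2}$, which follows from homogeneity and compactness.

Now let $h=y'-y$, $y^t=y+th$ and $a(t)=\mathcal H_{y^t}(h,h)$.

(i) The function $k(t)=\varphi(y,y^t)$ satisfies $k'(t)=2ta(t)\le2C_0k(t)/t$ by (3.8). Hence
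$$k(1)\le4^{C_0}k(\tfrac12)\le4^{C_0}\cdot2\int_0^1(1-t)a(t)\,dt=4^{C_0}\varphi(y',y).$$

(ii) For $\psi(t)=\varphi(w,y^t)$, the Cauchy–Schwarz inequality and (3.8) give
$$|\psi'(t)|=2|\mathcal H_{y^t}(w-y^t,h)|\le2\sqrt{C_0\psi(t)a(t)}.$$
Integrate, and use $2\int_0^1a=\varphi(y,y')+\varphi(y',y)$ together with (i).

(iii) Let $Ju^t=Jx+t(Jy-Jx)$ and $l(t)=\varphi(x,u^t)$. Then $tl'(t)=\varphi(x,u^t)+\varphi(u^t,x)\lesssim l(t)$. Integrate from $1-\beta$ to $1$. ∎

**Theorem 3.5.** *Let $E$ be a closed subspace of $L^p$, where $2\le p<\infty$, and assume (1.2). There is $C=C(p,b,r_\pm)$ such that, for all $n$,*
$$\|x_n-J_{r_n}x_n\|\le CR\,n^{-\frac1{2p(p-1)}},\qquad\|A_{r_n}x_n\|\le CR\,n^{-\frac1{4(p-1)}}.$$

*Proof.* Here $p_1=p$ and $p_2=2$. Take $R=1$ and $\eta(\lambda)=C\lambda^{-1/(p-1)}$, and put $\mu=\lambda_n$. By (3.5) and Lemma 2.4, it suffices to prove $n\lesssim\mu^2$. Note that $\mu\gtrsim1$, because $\eta(\mu)=m(\mu)-\rho_n\le4$.

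**Step 1: Progress in one iteration.** Let $k\le n$ and $\lambda_k<\nu\le2\mu$. Put
$$\Delta=F(\nu)-\rho_k,\qquad W^2=\varphi(w_\nu,x_k),\qquad X^2=\varphi(x_k,y_k).$$
By (3.3) and Lemma 3.4(ii), $\Delta/\nu\lesssim WX$. By Lemma 3.4 and (2.3), $X^2\lesssim\varphi(x_k,u_k)\lesssim\rho_{k+1}-\rho_k$. We also have
$$W^2\lesssim\eta(\nu)+\frac{\nu-\lambda_k}{\nu}\,\Delta .$$
If $\lambda_k<\nu/2$, this follows from (3.4). If $\lambda_k\ge\nu/2$, Lemma 3.4(ii) gives $W^2\lesssim\varphi(w_\nu,w_{\lambda_k})+\varphi(w_{\lambda_k},x_k)$. We then use (3.2), (3.5) and $m(\nu)-m(\lambda_k)\le\Delta$.

Since $\nu^2\eta(\nu)$ is increasing, these three estimates give
$$\rho_{k+1}-\rho_k\gtrsim\frac{\Delta^2}{\mu^2\eta(\mu)+\mu(\nu-\lambda_k)\Delta}.\tag{3.9}$$

**Step 2: Counting iterations.** Put $\Delta_0=F(2\mu)-F(\mu)$, so that $\Delta_0\gtrsim\eta(\mu)$. For $j\ge-1$ define $\nu_j$ by $F(\nu_j)=F(2\mu)-2^j\Delta_0$. Then $2\mu>\nu_{-1}>\nu_0=\mu>\nu_1>\cdots$, and $\nu_j\to0$.

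For $j\ge0$, let $n_j$ be the number of $k\le n$ with $\lambda_k\in(\nu_{j+1},\nu_j]$. The corresponding $\rho_k$ lie in an interval of length $2^j\Delta_0$. Apply (3.9) with $\nu=\nu_{j-1}$, for which $2^{j-1}\Delta_0\le\Delta\le2^{j+1}\Delta_0$. This gives
$$n_j\lesssim1+2^{-j}\mu^2+\mu(\nu_{j-1}-\nu_{j+1}).$$
Moreover $n_j=0$ unless $2^j\Delta_0\le4$, which leaves $\lesssim\mu$ values of $j$. Summation gives $n\lesssim\mu^2$. ∎

**Theorem 3.6.** *Let $E$ be an infinite-dimensional $L^p$ space, where $2\le p<\infty$. Take $K=E$, $\beta_k\equiv0$ and $r_k\equiv1$. There is $c_p>0$ such that, for each $n$ and each of the two inequalities*
$$\text{(I)}\ \ \|x_{n'}-J_1x_{n'}\|\ge c_p\,n^{-\frac1{2p(p-1)}},\qquad\text{(II)}\ \ \|A_1x_{n'}\|\ge c_p\,n^{-\frac1{4(p-1)}},$$
*there are a maximal monotone $A$ and a starting point $x$, with $R\le1$, for which that inequality holds at some index $n'\ge n$. Thus both rates in Theorem 3.5 are optimal.*

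*Proof.* We first delay the algorithm for about $\varepsilon^{-2}$ iterations. We then lead it to a place where the norm is flattest and force one large sideways move.

The constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $p$. We fix a small $\kappa>0$ depending on $p$, and then take $\varepsilon$ small depending on $\kappa$. Put
$$q=\frac p{p-1},\qquad N=\lfloor\kappa^3/\varepsilon\rfloor,\qquad\delta=\varepsilon^{3/2}/\kappa,\qquad\tau=\varepsilon^2/\kappa^3,\qquad\sigma=\varepsilon^{q-1}.$$

**Step 1: Coordinates.** Choose $2N+5$ disjointly supported unit vectors in $E^*=L^q$. For a *parameter* $\xi=(h,s_0,\dots,s_N,t)$, let $\xi^*$ be their combination with coefficients
$$h,\qquad2^{-1/q}(1\pm s_0),\qquad(2N)^{-1/q}(1\pm\sqrt N s_k)\quad(1\le k\le N),$$
followed by $1,t$ in case (I), or by $2^{-1/q}(1\pm t)$ in case (II).

Let $\theta(s)=\frac12(|1+s|^q+|1-s|^q)$. In case (I) put $\vartheta(t)=1+|t|^q$ and $\ell=q$. In case (II) put $\vartheta=\theta$ and $\ell=2$. Then
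$$G(\xi):=\tfrac12\|\xi^*\|^2=\Gamma(h,Q):=\tfrac12(|h|^q+Q)^{2/q},$$
$$Q=\theta(s_0)+\frac1N\sum_{k=1}^N\theta(\sqrt Ns_k)+\vartheta(t)\ge3 .$$

Let $L$ be the linear part of $\xi\mapsto\xi^*$. The *coordinates* of $y\in E$ are $L^*y=(H,V)$, where $V=(S_0,\dots,S_N,T)$. We call $H$ the *height*, and write $e_0,\dots,e_N,e_*$ for the basis vectors of $V$.

The point $J^{-1}\xi^*$ has coordinates $\nabla G(\xi)=(\Gamma_h,\Gamma_Q\nabla Q)$. Since $G$ is differentiable, strictly convex and superlinear, $\nabla G$ is a bijection. So such a point can be specified by its coordinates.

We have $\Gamma_Q\ge1/q$ and $|\Gamma_h|\ge|h|^{q-1}$. The function $\Gamma$ is smooth for $h\ne0$. For bounded $(h,Q)$,
$$\Gamma_Q\asymp1,\qquad|\Gamma_{hQ}|\le C,\qquad\Gamma_{hh}\asymp|h|^{q-2}.$$
For small arguments $s,t\ge0$ we have $\theta'(s)\asymp s$, $\theta''(s)\asymp1$ and $\vartheta'(t)\asymp t^{\ell-1}$.

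**Step 2: Prescribing the operator.** Let $x$ have parameter $\xi_1=(-1,0,\dots,0)$. Consider an iterate with parameter $\xi$ and coordinates $X$. To *play* $d=(\alpha,v)$ there means to put the pair $(J^{-1}(\xi+d)^*,-Ld)$ into $A$. The resolvent of the iterate then has coordinates $Y=\nabla G(\xi+d)$, which we call the *output*. The cut consists of the points whose coordinates $Z$ satisfy
$$(Z-X)\cdot d\ge B,\qquad B:=G(\xi+d)-G(\xi)-\nabla G(\xi)\cdot d .$$
By Lemma 2.2, the point with parameter $\xi'$ is the next iterate if two conditions hold:

- it satisfies all cuts made so far;
- $\xi'-\xi_1$ is a nonnegative combination of the vectors $d$ of cuts active at it.

Monotonicity of the prescribed pairs is checked in Step 5.

An *axis step* is a play of $(\alpha,0)$ at a point with $V=0$. Every play will have a positive first component. Hence an axis step leads to the point $(H+B/\alpha,0)$. It raises $h$ by less than $\alpha$ and raises $H$ by at least $c\alpha$.

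**Step 3: The slow phase.** Start with $\alpha=\varepsilon$ and make axis steps until $h\ge-3/4$. Then perform $\lfloor N/8\rfloor$ *rounds*. A round begins at a point $(H,0)$ with first parameter $h_0$, and plays in turn
$$d_0=(\alpha-\tau,\ \delta e_0),\qquad d_k=(\alpha,\ \kappa\varepsilon e_k-\delta e_0)\ \ (1\le k\le N),\qquad d_{N+1}=(\alpha,0).$$
Write $d_k=(\alpha_k,v_k)$. After each round, replace $\alpha$ by $\alpha-2\tau$ and make $\lceil1/\kappa\rceil$ axis steps. Thus $3\varepsilon/4\le\alpha\le\varepsilon$ throughout.

Put $\gamma=\Gamma_{hh}(h_0,3)$. We claim the following.

(a) $d_k$ is played at $(H,S^k)$, where $S^0=0$, $S^1=B_0e_0/\delta$, and $S^{k+1}=S^k+B_ke_k/(\kappa\varepsilon)$ for $1\le k\le N$.

(b) The right side $B_k$ of its cut satisfies
$$B_k=\tfrac12\gamma\alpha_k^2+O(\varepsilon^3+|v_k|^2)\asymp\varepsilon^2.\tag{3.10}$$

(c) The iterate following $d_{N+1}$ is $(H+B_{N+1}/\alpha,0)$.

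We argue by induction over the plays. The earlier rounds and their axis steps raise the height by $O(N\varepsilon/\kappa)=O(\kappa^2)$ in total. Hence $h_0\in[-3/4,-1/2]$.

Consider $(H,S^k)$. Its nonzero entries are $S_0\asymp\kappa\sqrt\varepsilon$ (if $k\ge1$) and $S_i\asymp\varepsilon/\kappa$ for $1\le i<k$. Since $\Gamma_Q\ge1/q$, its parameter has $0\le s_i\le CS_i$. It follows that $Q=3+O(\varepsilon)$, then that $h=h_0+O(\varepsilon)$, and then that $s_i\asymp S_i$. Adding $d_k$ changes $Q$ by $O(\varepsilon^2)$, and the nonlinear part of this change is $O(|v_k|^2)$. Taylor's formula for $\Gamma$ now gives (3.10). It also shows that the output has height
$$H+\gamma\alpha_k+O(\varepsilon^2).\tag{3.11}$$

Next let $k\le N$. At $(H,S^{k+1})$, the last axis cut and the cuts of $d_0,\dots,d_k$ are active. Its parameter $\xi'$ satisfies $\xi'-\xi_1=\mu(1,0)+\sum_{i=0}^k\mu_id_i$, where
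$$\mu_i=\frac{s_i}{\kappa\varepsilon}=O(\kappa^{-2})\ \ (i\ge1),\qquad\mu_0=\frac{s_0}\delta+\sum_{i=1}^k\mu_i=O(\kappa/\varepsilon),\qquad\mu=1+h-O(\kappa).$$
All these coefficients are nonnegative. Earlier axis cuts only bound the height from below, so they hold. For a cut from an earlier round, the intervening axis steps make the left side at least $c\varepsilon^2/\kappa-C\varepsilon^2$. This exceeds the right side, which is $O(\varepsilon^2)$. So (a) holds at the next play.

Finally, consider the point in (c). By (3.10),
$$\frac{B_{N+1}}\alpha-\frac{B_0}{\alpha-\tau}=\frac{\gamma\tau}2+O(\varepsilon^2/\kappa^2)>0,\qquad B_{N+1}+B_0\ge B_k\quad(1\le k\le N).$$
These inequalities say that the point satisfies the cuts of $d_0,\dots,d_N$. It satisfies the older cuts because $(H,0)$ does, and the cut of $d_{N+1}$ is active at it. This proves (c).

**Step 4: The sideways move.** Continue with axis steps, keeping $\alpha$ fixed, until $h\ge2\varepsilon$ for the first time. The last two iterates have $h\in[\varepsilon,3\varepsilon]$. On $[\varepsilon,4\varepsilon]$ we have $\Gamma_{hh}\asymp\varepsilon^{q-2}$, so their values of $h$ differ by at least $c\varepsilon$. Now play
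$$d'=((1-\kappa)\alpha,\ \delta'e_*),\qquad\delta'=\varepsilon\sigma^{1/\ell}/\kappa .$$
Since $\Gamma_h$ is nondecreasing in $Q$ for $h>0$, its output is higher by at least $c\sigma$ than that of the last axis step. Since $\delta'^{\,\ell}=o(\varepsilon\sigma)$, its cut has $B'\asymp\varepsilon^q=\varepsilon\sigma$.

The next iterate has unchanged height and $V=(B'/\delta')e_*$. Indeed, this point satisfies all older cuts, since they do not involve $T$. Its parameter has
$$h>0,\qquad t\asymp\kappa^{1/(\ell-1)}\sigma^{1/\ell}.$$
The coefficient of $d'$ is $t/\delta'=O(\kappa^2/\varepsilon)$, which leaves a positive coefficient for the last axis cut.

Call this iterate $x_{n'}$, and play $d''=((1-\kappa)\alpha,-\frac t2e_*)$ there.

**Step 5: Monotonicity.** For any two plays $(\alpha,v)$ and $(\tilde\alpha,\tilde v)$, with outputs $(H,V)$ and $(\tilde H,\tilde V)$, we need
$$(H-\tilde H)(\alpha-\tilde\alpha)+(V-\tilde V)\cdot(v-\tilde v)\le0.\tag{3.12}$$
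Call the two summands *vertical* and *horizontal*.

Before $d'$, call each axis step and each round a *block*. By (3.11), which also holds for the axis steps adjacent to rounds, output heights increase from block to block. They increase by at least $c\varepsilon$ when one of the two blocks is a round. First components of the plays do not increase from block to block. So the vertical term is nonpositive between different blocks. Within a round it is $O(\tau^2)$.

Let $V^k$ be the horizontal output of $d_k$ in any round. The only nonzero entry of $V^0$ is $V^0_0\asymp\delta$. For $k\ge1$ the nonzero entries are
$$V^k_0\asymp\kappa\sqrt\varepsilon,\qquad V^k_i\asymp\varepsilon/\kappa\ \ (1\le i<k),\qquad V^k_k\asymp\kappa\varepsilon\ \ (\text{if }k\le N).$$
Hence $V^k\cdot v_k\le-c\varepsilon^2$ for $1\le k\le N$. For the same $k$, since $V^{N+1}$ is a bounded multiple of $S^{N+1}$,
$$V^{N+1}\cdot v_k=O(|B_k-B_0|)=O(\kappa^2\varepsilon^2).$$
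For $k<l$, whether or not the two plays belong to the same round, the horizontal term equals
$$
\begin{cases}
\kappa\varepsilon V^l_l-2\delta(V^l_0-V^0_0),&k=0,\ l\le N,\\
-\delta(V^{N+1}_0-V^0_0),&k=0,\ l=N+1,\\
\kappa\varepsilon(V^l_l+V^k_k-V^l_k),&1\le k<l\le N,\\
V^k\cdot v_k-V^{N+1}\cdot v_k,&k\ge1,\ l=N+1 .
\end{cases}
$$
Each expression is at most $-c\varepsilon^2$, which absorbs $O(\tau^2)$. For equal indices, and for two axis steps, the horizontal term is zero.

Between $d_k$ and an axis step, the horizontal term is $V^k\cdot v_k$. This is nonpositive unless $k=0$, when it is $O(\delta^2)$. In that case the vertical term is at most $-c\varepsilon\tau=-c\delta^2/\kappa$, so (3.12) holds.

Three kinds of pairs remain.

- For $d'$ and an earlier play, the vertical term is at most $-c\kappa\varepsilon\sigma$. The horizontal term is at most $C(\delta'^{\,\ell}+\delta^2)=o(\varepsilon\sigma)$.
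- For $d''$ and $d'$, the vertical term is zero. The horizontal term is negative because $\delta'=o(t)$.
- For $d''$ and a play before $d'$, the horizontal term is at most $-ct^\ell+C\delta^2$, where $t^\ell\asymp\kappa^{\ell/(\ell-1)}\sigma$. The vertical term is at most $C\varepsilon\sigma$, because the output of $d''$ has positive height and all earlier output heights are at most $C\sigma$.

So (3.12) holds for all pairs.

Let $z_0$ be the point of norm $2$ with coordinates $(2,0)$. Every output has height at most $1$, and every play has first component at least $\varepsilon/2$ and satisfies $V\cdot v\le o(\varepsilon)$. Hence $(Y-(2,0))\cdot d<0$, and the pair $(z_0,0)$ can be added without losing monotonicity. Extend the resulting set to a maximal monotone operator $A$. Resolvents are single-valued, so (1.1) generates the iterates described above.

**Step 6: The residuals.** We have $n'\ge N\lfloor N/8\rfloor\ge c\kappa^6\varepsilon^{-2}$.

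In case (I), the last coordinate of $x_{n'}$ is $T\asymp\kappa\sigma^{1/p}$, and that of its resolvent is $(2^{1-q}+o(1))T$. Hence $\|x_{n'}-J_1x_{n'}\|\ge c\kappa\sigma^{1/p}$.

In case (II), $\|A_1x_{n'}\|=\|Ld''\|\ge t/2\ge c\kappa\sigma^{1/2}$.

Take $\varepsilon=c'n^{-1/2}$ with $c'=c'(p)$ small, so that $n'\ge n$, and recall that $\sigma=\varepsilon^{1/(p-1)}$. Since $R\le4$, scaling by $1/4$ completes the proof. ∎

**Remark 3.7.** Two of our restrictions are needed even when $E=K=\mathbb R$, $x=0$ and $\beta_k\equiv0$. Fix $n\ge2$ and put $x_k=(k-1)/(2n)$ for $k\le n$.

*General $T$.* Choose a continuous $T$ with $y<Ty\le1$ for $y<1$ and $Ty=1$ for $y\ge1$. Require also $Tx_k=x_k+1/n$ for $k<n$, and $Tx_n=1$. Then $T$ is generalized nonexpansive in the sense of [1], since $|Ty-1|\le|y-1|$ and $1$ is its only fixed point. The algorithm of [1, Corollary 3.3] with $A=0$ generates $x_1,\dots,x_n$, and $|x_n-Tx_n|>1/2$.

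*Unbounded $r_n$.* Let $A$ be the subdifferential of $|y-1|/n$. Take $r_k=1$ for $k<n$ and $r_n=n$. Then (1.1) generates the same points, and $|x_n-J_{r_n}x_n|>1/2$.

## 4. Conclusion

Uniform convexity and uniform smoothness are usually imposed as convenient sufficient conditions for the convergence of hybrid methods. For algorithm (1.1) under (1.2), they are exactly the conditions under which both residuals of the last iterate have an operator-independent rate. In infinite-dimensional $L^p$ with $2\le p<\infty$, the best exponents are $1/(2p(p-1))$ and $1/(4(p-1))$. For $1<p<2$, Corollary 3.3 gives a polynomial rate, and the best exponents are left open.
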